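\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\newcommand{\NI}{\medskip\noindent}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eop}{\hfill$\Box$}
\begin{document}

\begin{center}
{\Large\bf Estimation of a Slowly Varying Linear Multiplier\\
in SDEs driven by an Unknown Gaussian Noise}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\NI{\bf Abstract:} One path of
$dX_t=\{\theta(t/T)X_t+f(t/T)\}dt+\sigma(t/T)dG_t$ is observed on $[0,T]$. The
unknown functions $\theta<0$ and $\sigma>0$ are bounded away from zero and lie in
a known H\"older ball of order $\beta\ge1$, and $f$ is Lipschitz. The noise $G$ is
Gaussian with stationary increments, and its law is unknown. Constant multipliers
cannot be estimated consistently in this model. We show that every nonconstant
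multiplier can, provided that the noise spectrum contains three positive
frequencies. If the noise has a spectral density bounded above and below on one
known interval, the pointwise minimax risk over multipliers at $L^2$-distance at
least $\Delta$ from the constants is, for small $\Delta$, of exact order
$$T^{-\beta/(2\beta+1)}+\min\{1,\;T^{-1/2}\Delta^{-1}+T^{-1}\Delta^{-2-1/(2\beta)}\}.$$
For a nonconstant multiplier and a regular positive spectral density, a kernel-type
estimator is asymptotically normal with the variance that is attained when the
noise is known to be Brownian.

\section{Introduction}

Linear stochastic differential equations with time-dependent coefficients describe
the fluctuations of a system about a slowly moving equilibrium. The linear
multiplier measures how fast the system recovers from a disturbance. Its approach
to zero is used as a warning of abrupt change in climate science and ecology (cf.
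Scheffer et al. (2009)). For white innovations, time-varying autoregressive
coefficients have a well developed theory (cf. Dahlhaus (1997), Moulines et al.
(2005), Andrews and Li (2024)). In applications, however, the noise is seldom
white and its law is seldom known. Kuehn et al. (2022) showed that coloured or
fractional noise can alter or remove the usual warning signs. Boettner and Boers
(2022) and Morr and Boers (2024) developed estimators for the parametric family of
red noises.

Prakasa Rao (2022) posed the problem of estimating the multiplier under a general
Gaussian noise. He considered $dX_t=\theta(t)X_tdt+\epsilon\,dG_t$ as
$\epsilon\to0$, following Kutoyants (1994).\footnote{The rate $\epsilon$ stated
there for the kernel estimator does not hold in that generality. For a Wiener
process, kernel $K$ and bandwidth $h$, the stochastic term has variance
$\epsilon^2h^{-1}\int K^2$. No result of that paper is used here.} In that
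approach the information comes from the noiseless trajectory
$x_0\exp\int_0^t\theta$, which vanishes for a system at equilibrium.

This paper asks whether the multiplier can be recovered from the fluctuations
alone when the law of the noise is unknown. For a constant multiplier it cannot.
The spectrum of $X$ is the spectrum of the noise divided by $\lambda^2+\theta^2$,
and a change of $\theta$ can be absorbed by the noise. We show that time variation
of the multiplier removes this ambiguity, even if the equilibrium and the noise
amplitude also drift in an unknown way. For a stable equation with H\"older
coefficients, driven by a Gaussian process with stationary increments, we prove
the following.

\begin{enumerate}
\item One estimator is consistent for every nonconstant multiplier and every noise
whose spectrum contains three positive frequencies (Theorem 3.1). Neither
ergodicity nor a spectral density is needed.
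\item If the noise has a spectral density bounded above and below on one known
interval, the minimax risk has the order displayed in the abstract (Theorems 3.2
and 5.1). The estimator does not use $\Delta$, and the density need not be smooth.
Consistency becomes possible at $\Delta\asymp T^{-2\beta/(4\beta+1)}$. This is also
the order of the smallest variation that can be detected when the noise is known
to be Brownian.
\item If the spectral density is positive and regular, a kernel-type estimator of
a nonconstant multiplier has asymptotic variance $2|\theta(u)|\int K^2/(Th)$,
whatever the density is (Theorem 3.3). This is the variance of the local
likelihood estimator for known Brownian noise.
\end{enumerate}

We assume continuous observation and a known H\"older ball. The multiplier stays
away from zero. Only the amplitude of the noise may vary in time, whereas Morr and
Boers (2024) also let the correlation parameter of their red noise vary.

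The use of nonstationarity for identification is an old idea. See Rigobon (2003)
and Magnusson and Mavroeidis (2014) in econometrics. Hopgood and Rayner (2003)
separate a time-varying autoregression from a fixed all-pole filter in a
parametric model. Priestley and Subba Rao (1969) use the interaction of time and
frequency to distinguish general nonstationarity from amplitude modulation. Our
rate-optimal estimator uses two frequency bands as instruments for three others.
This is analogous to the sample splitting of Angrist and Krueger (1995), and the
last term of the rate corresponds to the effect of many weak instruments (cf. Chao
and Swanson (2005)). The lower bound uses the random signs of nonparametric
testing (cf. Ingster and Suslina (2003)). We know of no earlier minimax theory for
a time-varying multiplier under a nonparametric unknown noise spectrum.

\section{Preliminaries}

We write $\la\cdot,\cdot\ra$ and $\|\cdot\|$ for the inner product and norm of
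$L^2[0,1]$, and $\|Y\|_r=(E|Y|^r)^{1/r}$ for a random variable $Y$. On polynomials
of bounded degree in a Gaussian family, and on their $L^2$ limits, the norms
$\|\cdot\|_r$, $1\le r<\infty$, are equivalent. The constants depend only on $r$
and the degree (cf. Janson (1997), Chapters 3 and 5). We call this fact
equivalence of moments.

Let $G=\{G_t,\,t\in\mathbb R\}$ be a continuous centered Gaussian process with
stationary increments and $G_0=0$. It has a symmetric spectral measure $\mu$ with
$|\mu|:=\int(1+\lambda^2)^{-1}d\mu<\infty$. There is a complex Gaussian random
measure $Z$, with control measure $\mu$ and $Z(-A)=\overline{Z(A)}$, such that
$\int\phi\,dG=\int\{\int\phi(t)e^{i\lambda t}dt\}Z(d\lambda)$ for integrable $\phi$
of bounded variation (cf. Doob (1953), Section XI.11). Consequently
\begin{equation}
\Big\|\int\phi\,dG\Big\|_2\le|\mu|^{1/2}\Big(\int|\phi|\,dt+\int|d\phi|\Big).\tag{2.1}
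\end{equation}
We observe the solution of
\begin{equation}
dX_t=\{\theta(t/T)X_t+f(t/T)\}\,dt+\sigma(t/T)\,dG_t,\quad X_0=x_0,\quad 0\le t\le T,\tag{2.2}
\end{equation}
and let $T\to\infty$. All of $\theta,f,\sigma$ and $\mu$ are unknown. Put
$$a=-\theta,\qquad b=\theta^2,\qquad \bar\theta=\int_0^1\theta(u)\,du,\qquad
\delta(\theta)=\|\theta-\bar\theta\|.$$

Fix $\beta\ge1$ and $L\ge2$, and let $k=\lceil\beta\rceil-1$. Let $\cH$ be the set
of functions $g:[0,1]\to[1/L,L]$ with $|g^{(i)}|\le L$ for $1\le i\le k$ and
$|g^{(k)}(u)-g^{(k)}(v)|\le L|u-v|^{\beta-k}$. This set is compact in the uniform
norm, and its members are $L$-Lipschitz. The first of the following conditions is
assumed throughout. The second refers to a fixed compact interval
$I\subset(0,\infty)$ of positive length and a constant $M\ge7$.

\NI$(A_1)$ The functions $a$ and $\sigma$ belong to $\cH$, the function $f$ is
$L$-Lipschitz and bounded by $L$, and $|x_0|\le L$.

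\NI$(A_2)$ $|\mu|\le M$, and on $I$ the measure $\mu$ has a density $\dot\mu$ with
$1/M\le\dot\mu\le M$.

\medskip
A {\it filter} is a function $\psi$ whose Fourier transform
$\hat\psi(\lambda)=\int\psi(t)e^{-i\lambda t}dt$ is a nonnegative, nonzero element of
$C_c^\infty(0,\infty)$. Its {\it band} is the smallest closed interval containing the
support of $\hat\psi$. Given filters $\psi_j$, our estimators use the statistics
$$U_j(t)=\int_0^T\psi_j(t-s)X_s\,ds,\qquad P_j(u)=|U_j(Tu)|^2,\qquad Q_j(u)=|U_j'(Tu)|^2,$$
where $0\le u\le1$. To analyse them, let
$N_j(t)=\int e^{i\lambda t}\hat\psi_j(\lambda)Z(d\lambda)$ and
$$\tilde U_j(u)=\sigma(u)\int\frac{e^{i\lambda Tu}\hat\psi_j(\lambda)}{a(u)+i\lambda}\,Z(d\lambda),
\qquad \tilde V_j(u)=\sigma(u)N_j(Tu)-a(u)\tilde U_j(u).$$
Put $\tilde P_j=|\tilde U_j|^2$, $\tilde Q_j=|\tilde V_j|^2$, $p_j=E\tilde P_j$ and
$q_j=E\tilde Q_j$. With
$$c_j=\int\hat\psi_j^2\,d\mu,\qquad
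F_j(b)=\frac1{c_j}\int\frac{\hat\psi_j^2(\lambda)}{\lambda^2+b}\,\mu(d\lambda)$$
(when $c_j>0$), we have
\begin{equation}
p_j(u)=\sigma^2(u)c_jF_j(b(u)),\qquad q_j(u)+b(u)p_j(u)=\sigma^2(u)c_j.\tag{2.3}
\end{equation}
Constants $C$ may change from line to line. They depend only on $\beta$, $L$, the
filters and $M$, or on $|\mu|$ in place of $M$ when $(A_2)$ is not assumed. Let
$$e_T(u)=T^{-1}+\{1+T\min(u,1-u)\}^{-2},\qquad\mbox{so that}\quad
\int_0^1(e_T+e_T^2)\,du\le C/T.$$

\NI{\bf Lemma 2.1:} {\it (a) We have
$\|U_j(Tu)-\tilde U_j(u)\|_2+\|U_j'(Tu)-\tilde V_j(u)\|_2\le Ce_T(u)$. The same bound
holds at $u$ for $P_j-\tilde P_j$, $Q_j-\tilde Q_j$ and $P_iQ_j-\tilde P_i\tilde Q_j$.

(b) Suppose that $(A_2)$ holds and that the bands are disjoint subsets of $I$. Then
the processes $(N_j,\tilde P_j,\tilde Q_j)$ are independent for different $j$. If $Y$ is
one of $|N_j(T\cdot)|^2$, $\tilde P_j$, $\tilde Q_j$, or $\tilde P_i\tilde Q_j$ with $i\ne j$, then}
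\begin{equation}
\mathrm{Var}\,\la g,Y\ra\le C\|g\|^2/T,\qquad g\in L^2[0,1].\tag{2.4}
\end{equation}

\NI{\bf Proof of (a):} With $\Phi(s,r)=\exp\{-\int_r^sa(x/T)dx\}$, the solution is
$$X_s=x_0\Phi(s,0)+\int_0^s\Phi(s,r)\{f(r/T)\,dr+\sigma(r/T)\,dG_r\}.$$
Let $t=Tu$, and compare $X$ with the stationary process
$$X^u_s=\int_{-\infty}^se^{-a(u)(s-r)}\{f(u)\,dr+\sigma(u)\,dG_r\}.$$
For $0\le r\le s$, corresponding integrands, and their derivatives in $r$, differ by
at most $CT^{-1}(1+|t-s|)(1+s-r)^2e^{-(s-r)/L}$. The initial value, the range $r<0$
and the jump of the integrand at $r=0$ contribute $O(e^{-s/L})$. By (2.1),
$$\|X_s-X_s^u\|_2\le C\{(1+|t-s|)/T+e^{-s/L}\},\qquad \|X^u_s\|_2\le C.$$
Since $\hat\psi_j(0)=0$, we have $\tilde U_j(u)=\int_{\mathbb R}\psi_j(t-s)X^u_sds$ and
$\tilde V_j(u)=\int_{\mathbb R}\psi_j'(t-s)X^u_sds$. The first claim follows because
$\psi_j$ is a Schwartz function. The others follow from H\"older's inequality and
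equivalence of moments.

\NI{\bf Proof of (b):} The restrictions of $Z$ to disjoint subsets of $(0,\infty)$ are
independent and circularly symmetric. This gives the independence. The function
$$R_j(t)=E\,N_j(t)\overline{N_j(0)}=\int e^{i\lambda t}\hat\psi_j^2\,\dot\mu\,d\lambda$$
is bounded, and it is square integrable by Plancherel's theorem. For jointly
circular Gaussian variables,
$\mathrm{Cov}(|\xi|^2,|\zeta|^2)=|E\xi\bar\zeta|^2$. Also
$\tilde U_j(u)=\sigma(u)\int_0^\infty e^{-a(u)r}N_j(Tu-r)dr$. Hence, in the first three cases,
$$|\mathrm{Cov}(Y(u),Y(v))|\le\rho_j(T(u-v)),\qquad
\rho_j=C\big(|R_j|+|R_j|*e^{-|\cdot|/L}\big)^2,$$
and $\rho_j$ is bounded and integrable. In the last case, independence gives the same
bound with $C(\rho_i+\rho_j)$. Young's inequality now yields (2.4).\eop

\section{Estimation of the Multiplier}

By (2.3), the mean of $(Q_j+a^2P_j)/\sigma^2$ is nearly constant in time. The first
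estimator looks for a pair of functions with this property. Choose filters
$\psi_1,\psi_2,\dots$ such that every open interval with positive rational end points
equals $\{\hat\psi_j>0\}$ for some $j$. For $(\alpha,\tau)\in\cH^2$, put
$$\Gamma_T(\alpha,\tau)=\sum_{j\ge1}2^{-j}\min\Big\{1,\ \sup_{0\le u\le1}
\Big|\int_0^1(1_{\{v\le u\}}-u)\,\frac{Q_j(v)+\alpha^2(v)P_j(v)}{\tau^2(v)}\,dv\Big|\Big\}.$$
Let $(\alpha_T,\tau_T)$ be a measurable minimizer of this continuous function, and let
$\tilde\theta_T=-\alpha_T$.

\NI{\bf Theorem 3.1:} {\it Suppose that $(A_1)$ holds, that $\theta$ is not constant,
and that the support of $\mu$ contains at least three points of $(0,\infty)$. Then
$\sup_u|\tilde\theta_T(u)-\theta(u)|\to0$ in probability.}

\medskip
The only noises excluded are sums of a random linear function and at most two
random sinusoids. The condition on $\theta$ cannot be dropped (Theorem 5.1(b)).

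For the second estimator, take five filters with disjoint bands in $I$. Put
$P=(P_1,P_2,P_3)$, $Q=(Q_1,Q_2,Q_3)$ and $c=(c_1,c_2,c_3)$, and form the vector product
$D=P\times Q$. By (2.3), the mean of $D(u)$ is nearly orthogonal to $c$ for every $u$.
Two different averages of $D$ should therefore determine the direction of $c$. Let
$\Pi_m$ be the orthogonal projection of $L^2[0,1]$ on the piecewise polynomials of
degree at most $k$ over $m$ equal cells. Define
\begin{equation}
\hat c^{(m)}=\la\Pi_mP_4,D\ra\times\la\Pi_mP_5,D\ra\in\mathbb R^3.\tag{3.1}
\end{equation}
Let $m_0=\lceil T^{1/(2\beta+1)}\rceil$. Let $\hat m$ be the smallest $m\le T$ in the grid
$\{m_0,2m_0,4m_0,\dots\}$ with $|\hat c^{(m)}|\ge m^{-2\beta}$, and let $\hat m=m_0$ if there
is none. Put $\hat c=\hat c^{(\hat m)}$, $\hat p_j=\Pi_{m_0}P_j$, $\hat q_j=\Pi_{m_0}Q_j$ and
\begin{equation}
\hat\theta_T(u)=-\left[\frac{\hat c_1\hat q_2(u)-\hat c_2\hat q_1(u)}
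{\hat c_2\hat p_1(u)-\hat c_1\hat p_2(u)}\right]_L^{1/2}.\tag{3.2}
\end{equation}
Here $[x]_L$ is the point of $[1/(2L^2),2L^2]$ nearest to $x$. Undefined ratios are set
equal to 1. Write
$$\epsilon_T(\Delta)=\frac1{\sqrt T\,\Delta}+\frac1{T\Delta^{2+1/(2\beta)}},\qquad
r_T(\Delta)=T^{-\beta/(2\beta+1)}+\min\{1,\epsilon_T(\Delta)\}.$$

\NI{\bf Theorem 3.2:} {\it There are constants $C$ and $T_0$ such that, for $T\ge T_0$ and
all parameters satisfying $(A_1)$ and $(A_2)$,}
$$\sup_{0\le u\le1}E|\hat\theta_T(u)-\theta(u)|\le C\,r_T(\delta(\theta)).$$

The bound includes the present time $u=1$, and Theorem 5.1 shows that it is optimal.
The rate has four regimes:
$$r_T(\Delta)\asymp\begin{cases}
T^{-\beta/(2\beta+1)},& \Delta\ge T^{-1/(4\beta+2)},\\
T^{-1/2}\Delta^{-1},& T^{-\beta/(2\beta+1)}\le\Delta\le T^{-1/(4\beta+2)},\\
T^{-1}\Delta^{-2-1/(2\beta)},& T^{-2\beta/(4\beta+1)}\le\Delta\le T^{-\beta/(2\beta+1)},\\
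1,&\Delta\le T^{-2\beta/(4\beta+1)}.
\end{cases}$$
The first is the rate for known Brownian noise. To recover the Brownian variance as
well, we use all frequencies, under the following condition.

\NI$(A_3)$ On $(0,\infty)$ the measure $\mu$ has a positive $C^1$ density $\dot\mu$. For some
$M$, which need not be known, $|\mu|\le M$ and
$|\log\dot\mu(\lambda)|+|(\log\dot\mu)'(\lambda)|\le M(\lambda^M+\lambda^{-M})$.

\medskip
This holds for fractional Brownian motion of any Hurst index, for integrated red
noise, and for finite sums of independent processes of these kinds.

For an integer $J\ge3$, divide $[1/J,J]$ into $2^J$ intervals of equal length $\omega$.
Choose a filter $\psi_j$ with band in the interior of the $j$-th interval, such that
$\hat\psi_j\le1$ with equality on a set of length at least $(1-1/J)\omega$. For $j\ge2$,
compute (3.1) with $m=m_0$ from five distinct filters, of which the first two are
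$\psi_1$ and $\psi_j$. Let $\check c_j$ be the ratio of the second coordinate to the first,
and let $\check c_1=1$. Let $\cA$ be the operator which replaces a function on $[0,1]$ by
its averages over $n=\lceil\sqrt T\rceil$ equal cells.

By (2.3), the points $(y_j,z_j)=(\cA P_j(v),\cA Q_j(v))/\check c_j$ lie near a line of slope
$-b(v)$. We fit this line by least squares and smooth the result:
\begin{equation}
\check\theta(v)=-\left[-\frac{\sum_j(y_j-\bar y)z_j}{\sum_j(y_j-\bar y)^2}\right]_L^{1/2},\qquad
\theta^*_{T,J}(u)=\frac1h\int_0^1K\Big(\frac{v-u}h\Big)\check\theta(v)\,dv.\tag{3.3}
\end{equation}
Here $\bar y$ is the mean of the $y_j$, and $K$ is bounded, with support in $[-1,1]$ and
$\int K=1$.

\NI{\bf Theorem 3.3:} {\it Let $h=h_T\to0$ and $h\sqrt T\to\infty$. There are integers
$J_T\to\infty$, not depending on the unknown parameters or on $u$, with the following
property. If $(A_1)$ and $(A_3)$ hold, $\theta$ is not constant and $0<u<1$, then}
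$$\sqrt{Th}\,\Big\{\theta^*_{T,J_T}(u)-\int K(x)\theta(u+hx)\,dx\Big\}
\ \stackrel{d}{\longrightarrow}\ N\Big(0,\ 2|\theta(u)|\int K^2\Big).$$

\NI{\bf Remarks:} The number $2|\theta|$ is the inverse of the Fisher information per unit
time of the classical Ornstein--Uhlenbeck process. The optimal bandwidth
$h\asymp T^{-1/(2\beta+1)}$ is allowed. If the moments of $K$ of orders $1,\dots,k$ vanish, the
centering term is $\theta(u)+O(h^\beta)$. If also $Th^{2\beta+1}\to0$, the theorem gives
confidence intervals for $\theta(u)$ whose width involves no feature of the noise. The
integers $J_T$ come from a diagonal argument, and we give no explicit growth rate for
them.

\section{Proofs of Theorems 3.1--3.3}

\NI{\bf Proof of Theorem 3.1:} On $(0,\infty)$, let $\mu^*$ be the random measure obtained
from $\mu$ by replacing the mass of each atom $\lambda$ with $|Z(\{\lambda\})|^2$. Almost surely
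it has the same support there as $\mu$. Let $Y(t)=\int e^{i\lambda t}g(\lambda)Z(d\lambda)$, where
$g$ is bounded with compact support in $(0,\infty)$. The covariance formula for squared
moduli gives, for any $t_0$,
$$E\Big(\frac1\ell\int_{t_0}^{t_0+\ell}|Y|^2dt-\int|g|^2d\mu^*\Big)^2
=\iint_{\lambda\ne\lambda'}|g(\lambda)g(\lambda')|^2\,
\frac{\sin^2\{\ell(\lambda-\lambda')/2\}}{\{\ell(\lambda-\lambda')/2\}^2}\,d\mu\,d\mu .$$
This tends to zero as $\ell\to\infty$.

Let $p_j^*,q_j^*$ be given by the formulas for $p_j,q_j$ with $\mu^*$ in place of $\mu$.
Replacing $a$ and $\sigma$ by step functions on cells of length $\eta$ changes
$\tilde P_j$ and $p_j^*$ by $O(\eta)$ in mean, uniformly in $T$. Apply the last display on
each cell, use Lemma 2.1(a), and let $\eta\to0$. It follows that
$\int_0^uP_j\to\int_0^up_j^*$ in probability, and likewise $\int_0^uQ_j\to\int_0^uq_j^*$. The
convergence is uniform in $u$ by monotonicity. The functions $\tau^{-2}$ and
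$\alpha^2\tau^{-2}$ are uniformly bounded and Lipschitz. Integration by parts therefore gives
\begin{equation}
\sup_{\cH^2}|\Gamma_T-\Gamma^*|\to0\quad\mbox{in probability},\tag{4.1}
\end{equation}
where the continuous function $\Gamma^*$ is defined with $p_j^*,q_j^*$ in place of $P_j,Q_j$.

Now $\Gamma^*(\alpha,\tau)=0$ if and only if, for every $j$, the integral
$\int\hat\psi_j^2(\lambda)\,\phi_v(\lambda^2)\,\mu^*(d\lambda)$ does not depend on $v$, where
$$\phi_v(x)=\frac{\sigma^2(v)}{\tau^2(v)}\cdot\frac{x+\alpha^2(v)}{x+b(v)}.$$
In particular $\Gamma^*(a,\sigma)=0$. Conversely, let $\Gamma^*(\alpha,\tau)=0$. Shrinking the band
to a point $\lambda>0$ of the support shows that $\phi_v(\lambda^2)=\phi_w(\lambda^2)$ for all $v,w$.
After clearing denominators, the equation $\phi_v(x)=\phi_w(x)$ has degree at most two,
and it has three roots. So all the $\phi_v$ are the same rational function. If
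$\alpha(v_0)\ne a(v_0)$ for some $v_0$, this function has a pole at $-b(v_0)$. Then
$b(v)=b(v_0)$ for every $v$, contrary to assumption. Hence $\alpha=a$.

Every sequence $T\to\infty$ has a subsequence along which (4.1) holds almost surely.
Along it, every limit point of $(\alpha_T,\tau_T)$ in the compact set $\cH^2$ is a zero of
$\Gamma^*$. Thus $\alpha_T\to a$ uniformly along the subsequence, which proves the theorem.\eop

\medskip
The other two theorems rest on the following lemma. We write $\delta=\delta(\theta)$.

\NI{\bf Lemma 4.1:} {\it Suppose that $(A_1)$ and $(A_2)$ hold, and that the five bands are
disjoint subsets of $I$, in any order. For $1\le m\le T$ there is a nonrandom number
$\gamma_m$, equal to zero if $\delta=0$, such that}
$$|\gamma_m|\ge\frac{\delta^2}C-Cm^{-2\beta},\qquad
E|\hat c^{(m)}-\gamma_mc|\le C\eta,\qquad\mbox{where}\quad\eta=\frac\delta{\sqrt T}+\frac{\sqrt m}T.$$

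\NI{\bf Proof:} Write $\Pi=\Pi_m$, $p=(p_1,p_2,p_3)$, $q=(q_1,q_2,q_3)$ and
$\tilde D=\tilde P\times\tilde Q$. Note that $1/C\le c_j\le C$. The coordinates of $\tilde D$
contain only products from different bands. By independence and (2.3),
$$d:=E\tilde D=p\times q=\sigma^2\,p\times c .$$
Since $d(u)$ is orthogonal to $c$ for every $u$, there are numbers $\gamma_m,\gamma$ with
$$\la\Pi p_4,d\ra\times\la\Pi p_5,d\ra=\gamma_mc,\qquad \la p_4,d\ra\times\la p_5,d\ra=\gamma c.$$

{\it Step 1: the size of $\gamma_m$.} The functions $p_j$ and $d$ have bounded H\"older norms
of order $\beta$. Hence
$\la p_j,d\ra-\la\Pi p_j,d\ra=\la p_j-\Pi p_j,d-\Pi d\ra=O(m^{-2\beta})$, and so
$|\gamma_m-\gamma|\le Cm^{-2\beta}$. The identity $(x\times c)\times(y\times c)=\det(x,y,c)\,c$ and
symmetrization give
$$\gamma=\frac12\iint\sigma^2(u)\sigma^2(v)\{p_4(u)p_5(v)-p_4(v)p_5(u)\}\det(p(u),p(v),c)\,du\,dv.$$
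Put $b=b(u)$, $b'=b(v)$ and $x_j=\lambda_j^2$. Each of the last two factors of the integrand
equals $\sigma^2(u)\sigma^2(v)$ times the integral, against the measures
$\hat\psi_j^2(\lambda_j)\mu(d\lambda_j)$, of a Cauchy determinant. These determinants are
\begin{align*}
\det\Big[\frac1{x_j+b},\frac1{x_j+b'}\Big]_{j=4,5}
&=\frac{(b'-b)(x_5-x_4)}{\prod_{j=4}^5(x_j+b)(x_j+b')},\\
\det\Big[\frac1{x_j+b},\frac1{x_j+b'},1\Big]_{j=1,2,3}
&=\frac{(b'-b)\prod_{i<j\le3}(x_j-x_i)}{\prod_{j=1}^3(x_j+b)(x_j+b')}.
\end{align*}
The bands are disjoint compact intervals. So each difference $x_j-x_i$ has a fixed sign
and is bounded away from zero. Therefore
$$|\gamma|\ge C^{-1}\iint\{b(u)-b(v)\}^2du\,dv\ge\delta^2/C .$$

{\it Step 2: a change of coordinates.} Let $b_0=\bar\theta^2$ and
$\varkappa=c_4F_4(b_0)/\{c_5F_5(b_0)\}$. Since the vector product is antisymmetric,
$$\hat c^{(m)}=A\times B,\qquad A=\la\Pi(P_4-\varkappa P_5),D\ra,\qquad B=\la\Pi P_5,D\ra.$$
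Likewise $\gamma_mc=\bar A\times\bar B$, where $\bar A,\bar B$ are formed from $p_4,p_5$ and $d$. We use
superscripts for coordinates in a positively oriented orthonormal basis whose first
vector is parallel to $(c_jF_j(b_0))_{j\le3}\times c$. By (2.3),
$$\|p_4-\varkappa p_5\|+\|d^2\|+\|d^3\|\le C\|b-b_0\|\le C\delta.$$
Hence
\begin{equation}
|\bar A^1|\le C\delta,\quad|\bar B^1|\le C,\qquad
|\bar A^i|\le C\delta^2,\quad|\bar B^i|\le C\delta\quad(i=2,3).\tag{4.2}
\end{equation}
In particular $\gamma_m=0$ if $\delta=0$.

{\it Step 3: the random error.} Let $Y$ be $P_4-\varkappa P_5$ or $P_5$. Let $\tilde Y$ be the same
combination of $\tilde P_4,\tilde P_5$, and let $y=E\tilde Y$. We claim that
\begin{equation}
\|\la\Pi Y,D^i\ra-\la\Pi y,d^i\ra\|_2\le C\Big(\frac{\|y\|+\|d^i\|}{\sqrt T}+\frac{\sqrt m}T\Big).\tag{4.3}
\end{equation}
By equivalence of moments it suffices to bound the $L^1$ norm. Write
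$Y=y+Y^\circ+Y^*$, with $Y^\circ=\tilde Y-y$ and $Y^*=Y-\tilde Y$. Split $D^i=d^i+D^\circ+D^*$ in the
same way. Lemma 2.1(a), and (2.4) applied to an orthonormal basis of the range of $\Pi$, give
$$E\|Y^*\|^2+E\|D^*\|^2\le C/T,\qquad E\|\Pi Y^\circ\|^2+E\|\Pi D^\circ\|^2\le Cm/T.$$
By these bounds and (2.4), the terms with exactly one nonrandom factor contribute at
most $C(\|y\|+\|d^i\|)/\sqrt T$. The other terms containing $Y^*$ or $D^*$ contribute at most
$C\sqrt m/T$, by the Cauchy--Schwarz inequality. Finally, $Y^\circ$ and $D^\circ$ are
independent because they come from different bands. Applying (2.4) conditionally on
$Y^\circ$ gives
$$E\la\Pi Y^\circ,D^\circ\ra^2\le CT^{-1}E\|\Pi Y^\circ\|^2\le Cm/T^2.$$
This proves (4.3).

Thus $\|A^i-\bar A^i\|_2\le C\eta$ for $i=2,3$. Since $m\le T$, every coordinate of $A-\bar A$ and
$B-\bar B$ has $L^2$ norm at most $CT^{-1/2}$. The coordinates of $A\times B$ involve only
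products $A^iB^j$ with $i\ne j$. By (4.2), $E|A^iB^j-\bar A^i\bar B^j|$ is at most
$C(\eta+\delta^2T^{-1/2})$ if $i\ge2$. It is at most $C(\delta T^{-1/2}+T^{-1})$ if $i=1$ and $j\ge2$.
Both bounds are $O(\eta)$.\eop

\NI{\bf Proof of Theorem 3.2:} The estimator is bounded, so we may assume that
$\epsilon_T(\delta)\le1$. Then $\delta\ge T^{-2\beta/(4\beta+1)}$. By Lemma 4.1 there is a constant
$\kappa>0$ such that
\begin{equation}
m^{-2\beta}\le\kappa\delta^2\quad\mbox{implies}\quad|\gamma_mc|\ge2\kappa\delta^2.\tag{4.4}
\end{equation}
Let $m^*$ be the smallest grid value with $m^{-2\beta}\le\kappa\delta^2$. For large $T$ we have
$m^*\le T$. Put $\Xi=\sum|\hat c^{(m)}-\gamma_mc|$, the sum being over grid values $m\le m^*$.

Note that $m_0^{-\beta}\asymp\sqrt{m_0/T}$. If $m^*=m_0$, then $\sqrt{m_0/T}\le C\delta$, and Lemma 4.1
gives $E\Xi\le C\delta/\sqrt T$. If $m^*>m_0$, then $\delta\le C\sqrt{m_0/T}$ and
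$m^*\le C\delta^{-1/\beta}$. Summing a geometric series then gives
$E\Xi\le C\sqrt{m^*}/T$. In both cases
\begin{equation}
E\Xi\le C\delta^2\epsilon_T(\delta).\tag{4.5}
\end{equation}

Suppose that $\Xi\le\kappa\delta^2/2$. By (4.4), $|\hat c^{(m^*)}|\ge\kappa\delta^2\ge(m^*)^{-2\beta}$, so
$\hat m\le m^*$. If $\hat m<m^*$, then $|\hat c|\ge\hat m^{-2\beta}>\kappa\delta^2$. In either case
$|\hat c|\ge\kappa\delta^2$. Hence $|\gamma_{\hat m}c|\ge\kappa\delta^2/2$ and
$|\hat c/\gamma_{\hat m}-c|\le C\Xi/\delta^2$.

The ratio in (3.2) is unchanged if $\hat c$ is divided by $\gamma_{\hat m}$. At the point
$(c,p(u),q(u))$ it equals $b(u)$, by (2.3). Its denominator there is
$\sigma^2c_1c_2\{F_1(b)-F_2(b)\}$, which is bounded away from zero. So (3.2) is a bounded
function of its arguments, Lipschitz in a ball of fixed radius about that point.
Therefore
\begin{equation}
|\hat\theta_T(u)-\theta(u)|\le C\Big\{\frac\Xi{\delta^2}
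+\sum_{j=1}^2\big(|\hat p_j(u)-p_j(u)|+|\hat q_j(u)-q_j(u)|\big)\Big\}.\tag{4.6}
\end{equation}
By boundedness this also holds when $\Xi>\kappa\delta^2/2$. Finally, $\hat p_j(u)=\la g_u,P_j\ra$
for a function $g_u$ with $\|g_u\|^2\le Cm_0$, and $|\la g_u,p_j\ra-p_j(u)|\le Cm_0^{-\beta}$. By
Lemma 2.1,
$$E|\hat p_j(u)-p_j(u)|\le C\big(m_0^{-\beta}+\sqrt{m_0/T}\big)\le CT^{-\beta/(2\beta+1)},$$
and the same holds for $\hat q_j$. The theorem follows from (4.5) and (4.6).\eop

\NI{\bf Remark 4.2:} Lemma 4.1 also yields a test of constancy of $\theta$ against
$\delta(\theta)\ge\Delta$. Let $\epsilon_T(\Delta)\le1$ and $m=\lceil(\kappa\Delta^2)^{-1/(2\beta)}\rceil$, and reject
when $|\hat c^{(m)}|>\kappa\Delta^2$. By (4.4) and Markov's inequality, both error probabilities
are at most $C\epsilon_T(\Delta)$ for large $T$, uniformly under $(A_1)$ and $(A_2)$. They tend to
zero if $\Delta T^{2\beta/(4\beta+1)}\to\infty$.

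\NI{\bf Proof of Theorem 3.3:} Let $\mathcal C_M$ be the set of parameters and points $u$ for
which $(A_1)$ holds, $(A_3)$ holds with constant $M$, $\delta\ge1/M$, and
$1/M\le u\le1-1/M$. These sets increase with $M$. In Steps 1 and 2 we fix $J$ and $M$.
Constants may then depend on both, and all bounds are uniform over $\mathcal C_M$. Condition
$(A_2)$ holds on $I=[1/J,J]$ with a constant depending on $J$ and $M$.

{\it Step 1: linearization.} By Lemma 4.1, $\check c_j=c_j/c_1+O_p(T^{-1/2})$. By Lemma 2.1,
\begin{equation}
\|\cA P_j(v)-p_j(v)\|_2+\|\cA Q_j(v)-q_j(v)\|_2\le C\big(\sqrt{n/T}+1/n\big)\le CT^{-1/4}.\tag{4.7}
\end{equation}
For fixed $v$ we have, as functions of $t$,
$$|U_j'|^2+b(v)|U_j|^2=|U_j'+a(v)U_j|^2-a(v)\frac d{dt}|U_j|^2.$$
The average of the last term over a time interval of length $T/n$ is $O(n/T)$ in $L^2$.
For $w$ in the cell containing $v$, Lemma 2.1(a) gives
$$\|U_j'(Tw)+a(v)U_j(Tw)-\sigma(v)N_j(Tw)\|_2\le C\{e_T(w)+1/n\}.$$
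Also $\cA e_T\le Cn/T$. With $\mathcal E_j(v)=|N_j(Tv)|^2/c_j-1$, it follows that
\begin{equation}
\big\|\cA Q_j(v)+b(v)\cA P_j(v)-\sigma^2(v)c_j\{1+\cA\mathcal E_j(v)\}\big\|_1\le CT^{-1/2}.\tag{4.8}
\end{equation}
The expression in square brackets in (3.3) is exactly
$$b(v)-\frac{\sum_j(y_j-\bar y)\{z_j+b(v)y_j-\sigma^2(v)c_1\}}{\sum_j(y_j-\bar y)^2}.$$
When $\check c_j,\cA P_j,\cA Q_j$ are replaced by $c_j/c_1,p_j,q_j$, the terms in braces vanish and
$y_j=\sigma^2c_1F_j(b)$. The denominator is then bounded away from zero. So $\check\theta(v)$ is a
bounded function of these statistics, with bounded derivatives of orders one and two
in a ball of fixed radius about that point. Taylor's formula, (4.7) and (4.8) give
$$\check\theta(v)-\theta(v)=\sum_jw_j(v)\,\cA\mathcal E_j(v)+\mathcal R(v),\qquad
w_j=\frac{F_j(b)-\bar F(b)}{2a\sum_i\{F_i(b)-\bar F(b)\}^2}.$$
Here $\bar F$ is the mean of the $F_j$. The remainder $|\mathcal R(v)|$ is at most
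$C\sum_j|\check c_j-c_j/c_1|$ plus a random variable with mean at most $CT^{-1/2}$. Its
contribution to $\theta^*_{T,J}(u)$ is $O_p(T^{-1/2})$, which is $o_p((Th)^{-1/2})$.

{\it Step 2: the limit for fixed $J$.} Let $K_h(v)=h^{-1}K((v-u)/h)$. Since $h\to0$ and
$nh\to\infty$, we have $\sqrt h\,\|\cA(K_hw_j)-w_j(u)K_h\|\to0$. The operator $\cA$ is
self-adjoint, so (2.4) gives
\begin{equation}
\sqrt{Th}\,\{\theta^*_{T,J}(u)-\la K_h,\theta\ra\}=\sum_jw_j(u)\zeta_j+o_p(1),\qquad
\zeta_j=\sqrt{Th}\,\la K_h,\mathcal E_j\ra.\tag{4.9}
\end{equation}
The $\zeta_j$ are independent and centered, and
$$\mathrm{Var}\,\zeta_j=\frac1{c_j^2}\int|R_j(t)|^2\int K(x)K\Big(x+\frac t{Th}\Big)dx\,dt
\ \to\ \nu_j\int K^2,\qquad
\nu_j=\frac{2\pi\int\hat\psi_j^4\dot\mu^2}{(\int\hat\psi_j^2\dot\mu)^2}.$$
The convergence is uniform because $|R_j(t)|\le C/(1+|t|)$ under $(A_3)$. Diagonalizing the
quadratic form gives $\zeta_j=\sum_i\alpha_i(|\xi_i|^2-1)$, with independent standard complex
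Gaussian variables $\xi_i$. The covariance operator of $N_j$ has norm at most
$2\pi\sup\hat\psi_j^2\dot\mu$, so $\max_i|\alpha_i|\le C(Th)^{-1/2}$. Lyapunov's theorem therefore
applies. Let $\varepsilon(J,M,T)$ be the supremum over $\mathcal C_M$ of the bounded Lipschitz
distance between the law of (4.9) and $N(0,\Sigma_J\int K^2)$, where
$\Sigma_J=\sum_jw_j^2(u)\nu_j$. We have shown that $\varepsilon(J,M,T)\to0$ as $T\to\infty$.

{\it Step 3: $J\to\infty$.} The oscillation of $\log\dot\mu$ on a band is at most
$2MJ^{M+1}2^{-J}$, which tends to zero. Hence $\omega\nu_j\to2\pi$, uniformly in $j$. With
$a=a(u)$ and $b=a^2$, Riemann sums give
$$\omega\sum_jF_j^2(b)\to\int_0^\infty\frac{d\lambda}{(\lambda^2+a^2)^2}=\frac\pi{4a^3},\qquad
\omega2^J\bar F^2(b)=\frac{\{\omega\sum_jF_j(b)\}^2}{J-1/J}\to0.$$
Therefore
$$\Sigma_J\to\frac{2\pi}{4a^2}\cdot\frac{4a^3}\pi=2a,$$
uniformly over each $\mathcal C_M$. Choose $J_T\to\infty$ so slowly that
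$\varepsilon(J_T,J_T,T)\to0$. Any parameters and point $u$ allowed in the theorem belong to
$\mathcal C_{J_T}$ for all large $T$. This completes the proof.\eop

\section{Optimality of the Rate}

Let $\mathcal P(\Delta)$ be the set of parameters satisfying $(A_1)$, $(A_2)$ and
$\delta(\theta)\ge\Delta$. Fix $u\in[0,1]$, and let
$$R_T(\Delta)=\inf_{\hat\theta}\ \sup_{\mathcal P(\Delta)}E|\hat\theta-\theta(u)|,$$
the infimum being over all estimators. We derive one lower bound for each term of
$r_T(\Delta)$. Throughout this section $x_0=0$, $f=0$ and $\sigma=1$. We take $T$ large and
$\Delta\le\Delta_0$, where $\Delta_0$ is a small constant.

We use Le Cam's method (cf. Tsybakov (2009), Chapter 2). Suppose that two priors on
$\mathcal P(\Delta)$ place $\theta(u)$ in sets at distance $\varrho$ from each other, and that the
resulting laws of $X$ are within total variation distance $1/2$. Then
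$R_T(\Delta)\ge\varrho/8$. Total variation is at most $(\KL/2)^{1/2}$, where $\KL$ is the
Kullback--Leibler divergence. All equations below are driven by a Wiener process $W$ and
have nonanticipating drifts of linear growth. By Girsanov's theorem, the divergence
between two such laws is half the expected integral of the squared difference of the
drifts (cf. Liptser and Shiryaev (2001), Chapter 7).

\NI{\it The first term.} Let $G=W$ and $h=T^{-1/(2\beta+1)}$. Compare $a_0(v)=3/4+v/2$ with
$a_0(v)+\kappa h^\beta\chi((v-u)/h)$, where $\chi\in C_c^\infty(\mathbb R)$, $\chi(0)=1$ and $\kappa$ is a small
constant. Both choices lie in $\mathcal P(\Delta_0)$, and the divergence is at most
$C\kappa^2Th^{2\beta+1}=C\kappa^2$. Hence
\begin{equation}
R_T(\Delta)\ge C^{-1}T^{-\beta/(2\beta+1)}.\tag{5.1}
\end{equation}

\NI{\it The second term.} Take $\varphi\in C_c^\infty(0,1/2)$ with $\int\varphi=0$ and
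$\int\varphi^2=1$. For a small constant $\kappa_0$ and signs $\xi_i=\pm1$, put
$$m=\lfloor(\kappa_0/\Delta)^{1/\beta}\rfloor,\qquad g_\xi(v)=\Delta\sum_{i=0}^{m-1}\xi_i\,\varphi(mv-i).$$
Let $O_t=\int_{-\infty}^te^{-(t-s)}dW_s$. For $0\le\epsilon\le1/2$, let $\PP_{\epsilon,\xi}$ be the law of $X$ when
\begin{equation}
a=1+\epsilon+g_\xi,\qquad G_t=W_t+\epsilon\int_0^tO_s\,ds.\tag{5.2}
\end{equation}
This noise has spectral density $\{\lambda^2+(1+\epsilon)^2\}/\{2\pi(\lambda^2+1)\}$, so $(A_2)$ holds. If
$\kappa_0$ is small and $\Delta_0\le\kappa_0$, then $m\ge1$, $|g_\xi|\le1/4$, $a\in\cH$ and
$\delta(\theta)=\Delta$. Variation of constants shows that every moment of $X_t$ is bounded,
uniformly in $t$, $T$, $\epsilon$ and $\xi$.

Write $g_t=g_\xi(t/T)$ and $Y=O-X$. Subtracting the equations for $O$ and $X$ gives
$dY_t=\{-(1+\epsilon)Y_t+g_tX_t\}dt$. Hence
\begin{equation}
\begin{split}
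dX_t&=(-X_t-g_tX_t+\epsilon Y_t)\,dt+dW_t,\\
Y_t&=e^{-(1+\epsilon)t}O_0+\int_0^te^{-(1+\epsilon)(t-s)}g_sX_s\,ds.
\end{split}\tag{5.3}
\end{equation}
The variable $O_0$ is independent of the increments of $W$ after time 0. Conditioning on
it and using convexity of the divergence, we get
\begin{equation}
\KL(\PP_{\epsilon,\xi},\PP_{0,\xi})\le\frac{\epsilon^2}2\,E\int_0^TY_t^2\,dt\le C\epsilon^2(1+T\Delta^2).\tag{5.4}
\end{equation}
The two values of $\theta(u)$ differ by $\epsilon$. Therefore
\begin{equation}
R_T(\Delta)\ge C^{-1}\min\{1,\,T^{-1/2}\Delta^{-1}\}.\tag{5.5}
\end{equation}

\NI{\it The third term.} Let $T^{-2\beta/(4\beta+1)}\le\Delta\le T^{-\beta/(2\beta+1)}$. Give the $\xi_i$
independent uniform signs, and let $\PP_\epsilon$ be the resulting mixture of the laws
$\PP_{\epsilon,\xi}$. Divide $[0,T]$ into $m$ blocks of length $\ell=T/m$, and put
$\tau^2=\ell\Delta^2$. In this range of $\Delta$ we have $\ell\ge T^{3/5}/C$ and $\tau\le C$.

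We first remove the memory between blocks. For $i\ell\le t<(i+1)\ell$, let
$$Y^\circ_t=\int_{i\ell}^te^{-(1+\epsilon)(t-s)}g_sX_s\,ds.$$
Define $\PP^\circ_{\epsilon,\xi}$ by putting $Y^\circ$ for $Y$ in the first line of (5.3), and let
$\PP^\circ_\epsilon$ be the mixture. Note that $\PP_0^\circ=\PP_0$. Since $g$ vanishes on the second half
of every block, $\|Y_t-Y^\circ_t\|_2\le C(e^{-t}+e^{-\ell/2})$ in the model (5.2). By Girsanov's
theorem and convexity,
\begin{equation}
\KL(\PP_\epsilon,\PP^\circ_\epsilon)\le C\epsilon^2(1+Te^{-\ell})\le C\epsilon^2.\tag{5.6}
\end{equation}

Under $\PP^\circ_\epsilon$, the conditional law of the $i$-th block given the past depends only on
$x=X_{i\ell}$. Let $H_\epsilon=-gX+\epsilon Y^\circ$, computed with $\xi_i=1$. The drift in the block is
$-X+\xi_iH_\epsilon$. With respect to the law of $dX=-Xdt+dW$ started at $x$, the conditional
law thus has density
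$$\Lambda_\epsilon=e^{-V_\epsilon/2}\cosh S_\epsilon,\qquad
S_\epsilon=\int H_\epsilon\,(dX+X\,dt),\qquad V_\epsilon=\int H_\epsilon^2\,dt,$$
where the integrals are over the block. Since
$|\log\cosh y-\log\cosh z|\le|y^2-z^2|/2$,
\begin{equation}
2|\log(\Lambda_\epsilon/\Lambda_0)|\le|S_\epsilon-S_0|\,|S_\epsilon+S_0|+|V_\epsilon-V_0|.\tag{5.7}
\end{equation}

Consider any of the four block laws given by a sign and a parameter
$\epsilon'\in\{0,\epsilon\}$. Under it, $X$ solves the model (5.2) with parameter $\epsilon'$, with both $X$
and $O$ restarted at $x$. Hence $\|X_t\|_8\le C(1+|x|)$, and so
$$\|H_0(t)\|_8+\|H_\epsilon(t)\|_8\le C\Delta(1+|x|),\qquad
\|H_\epsilon(t)-H_0(t)\|_8\le C\epsilon\Delta(1+|x|).$$
Moreover $dX+Xdt=dW\pm H_{\epsilon'}dt$. The Burkholder and Minkowski inequalities, with
$\tau\le C$, give
\begin{gather*}
\|S_\epsilon+S_0\|_4\le C\tau(1+|x|)^2,\qquad \|S_\epsilon-S_0\|_4\le C\epsilon\tau(1+|x|)^2,\\
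\|V_\epsilon-V_0\|_2\le C\epsilon\tau^2(1+|x|)^2.
\end{gather*}
The logarithmic mean of two positive numbers does not exceed their arithmetic mean. By
this and (5.7), the divergence between the two conditional laws is at most
$$\int(\Lambda_0-\Lambda_\epsilon)\log\frac{\Lambda_0}{\Lambda_\epsilon}
\le\frac12\int(\Lambda_0+\Lambda_\epsilon)\log^2\frac{\Lambda_0}{\Lambda_\epsilon}
\le C\epsilon^2\tau^4(1+|x|)^8.$$
The chain rule over the $m$ blocks now gives
\begin{equation}
\KL(\PP_0,\PP^\circ_\epsilon)\le Cm\epsilon^2\tau^4\le C\epsilon^2T^2\Delta^{4+1/\beta}.\tag{5.8}
\end{equation}

Take $\epsilon=\kappa T^{-1}\Delta^{-2-1/(2\beta)}\le\kappa$, with $\kappa$ a small constant. By (5.6) and (5.8),
$\PP_0$ and $\PP_\epsilon$ are within total variation distance $1/2$. The two priors place
$\theta(u)$ in sets at distance at least $\epsilon-C\Delta$. This exceeds $\epsilon/2$ for large $T$, since
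$\epsilon\ge\kappa T^{-1/(4\beta+2)}$ and $\Delta\le T^{-2\beta/(4\beta+2)}$. As $R_T(\Delta)$ is nonincreasing in
$\Delta$, we obtain
\begin{equation}
R_T(\Delta)\ge C^{-1}\min\{1,\,T^{-1}\Delta^{-2-1/(2\beta)}\}\tag{5.9}
\end{equation}
for all $\Delta\le T^{-\beta/(2\beta+1)}$. For larger $\Delta$, (5.9) follows from (5.5).

Two further consequences come from the same calculations. With $g=0$, (5.4) bounds the
divergence between the constant multipliers $-1-\epsilon$ and $-1$, each with its noise
from (5.2), by $C\epsilon^2$ for all $T$. Next, compare $\Lambda_0$ with $1$ instead of
$\Lambda_\epsilon$, using $2|\log\Lambda_0|\le S_0^2+V_0$. For any $\Delta\le T^{-\beta/(2\beta+1)}$, this bounds the
divergence between $\PP_0$ and the law with $\theta=-1$, $G=W$ by
$Cm\tau^4\le CT^2\Delta^{4+1/\beta}$. Together with (5.1), (5.5), (5.9), Theorem 3.2 and Remark 4.2,
these bounds prove the following result.

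\NI{\bf Theorem 5.1:} {\it Let $\beta\ge1$, $L\ge2$ and $M\ge7$.

(a) There are constants $C$, $T_0$ and $\Delta_0>0$ such that, for $T\ge T_0$,
$0<\Delta\le\Delta_0$ and $0\le u\le1$,
$$C^{-1}r_T(\Delta)\le\inf_{\hat\theta}\ \sup_{\mathcal P(\Delta)}E|\hat\theta-\theta(u)|\le C\,r_T(\Delta).$$
The lower bound holds even if it is known that $f=0$, that $\sigma=1$ and that the noise
belongs to the one-parameter family in (5.2).

(b) No estimator is consistent for all constant multipliers and all noises satisfying
$(A_1)$ and $(A_2)$.

(c) Under $(A_1)$ and $(A_2)$, constancy of $\theta$ can be tested against $\delta(\theta)\ge\Delta_T$
with maximal error probabilities tending to zero if $\Delta_TT^{2\beta/(4\beta+1)}\to\infty$. If
$\Delta_TT^{2\beta/(4\beta+1)}\to0$, the smallest possible sum of the two maximal error
probabilities tends to one, even when $G$ is known to be a Wiener process.}

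\NI{\bf References:}
\begin{description}

\item Andrews, D.W.K. and Li, M. (2024) Inference in a stationary/nonstationary
autoregressive time-varying-parameter model, Cowles Foundation Discussion Paper 2389.

\item Angrist, J.D. and Krueger, A.B. (1995) Split-sample instrumental variables
estimates of the return to schooling, {\it J. Bus. Econom. Statist.}, {\bf 13}, 225--235.

\item Boettner, C. and Boers, N. (2022) Critical slowing down in dynamical systems driven
by nonstationary correlated noise, {\it Phys. Rev. Research}, {\bf 4}, 013230.

\item Chao, J.C. and Swanson, N.R. (2005) Consistent estimation with a large number of
weak instruments, {\it Econometrica}, {\bf 73}, 1673--1692.

\item Dahlhaus, R. (1997) Fitting time series models to nonstationary processes,
{\it Ann. Statist.}, {\bf 25}, 1--37.

\item Doob, J.L. (1953) {\it Stochastic Processes}, Wiley, New York.

\item Hopgood, J.R. and Rayner, P.J.W. (2003) Blind single channel deconvolution using
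nonstationary signal processing, {\it IEEE Trans. Speech Audio Process.}, {\bf 11}, 476--488.

\item Ingster, Yu.I. and Suslina, I.A. (2003) {\it Nonparametric Goodness-of-Fit Testing
Under Gaussian Models}, Springer, New York.

\item Janson, S. (1997) {\it Gaussian Hilbert Spaces}, Cambridge University Press, Cambridge.

\item Kuehn, C., Lux, K. and Neam\c tu, A. (2022) Warning signs for non-Markovian
bifurcations: colour blindness and scaling laws, arXiv:2106.08374.

\item Kutoyants, Yu. (1994) {\it Identification of Dynamical Systems with Small Noise},
Kluwer, Dordrecht.

\item Liptser, R.S. and Shiryaev, A.N. (2001) {\it Statistics of Random Processes I},
2nd ed., Springer, Berlin.

\item Magnusson, L.M. and Mavroeidis, S. (2014) Identification using stability
restrictions, {\it Econometrica}, {\bf 82}, 1799--1851.

\item Morr, A. and Boers, N. (2024) Detection of approaching critical transitions in
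natural systems driven by red noise, {\it Phys. Rev. X}, {\bf 14}, 021037; arXiv:2310.05587.

\item Moulines, E., Priouret, P. and Roueff, F. (2005) On recursive estimation for time
varying autoregressive processes, {\it Ann. Statist.}, {\bf 33}, 2610--2654.

\item Prakasa Rao, B.L.S. (2022) Nonparametric estimation of linear multiplier in SDEs
driven by general Gaussian processes, arXiv:2209.02144.

\item Priestley, M.B. and Subba Rao, T. (1969) A test for non-stationarity of time-series,
{\it J. Roy. Statist. Soc. B}, {\bf 31}, 140--149.

\item Rigobon, R. (2003) Identification through heteroskedasticity,
{\it Rev. Econom. Statist.}, {\bf 85}, 777--792.

\item Scheffer, M. et al. (2009) Early-warning signals for critical transitions,
{\it Nature}, {\bf 461}, 53--59.

\item Tsybakov, A.B. (2009) {\it Introduction to Nonparametric Estimation}, Springer, New York.

\end{description}
\end{document}
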